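# Minimax Regret of Nonparametric Sequential Assignment in Large Markets

Claude

*Autonomous unpublished manuscript*

***Abstract*—In sequential assignment, a player repeatedly pairs $n$ new agents with $n$ new tasks and learns their utility by surveying $m$ of the pairs. Shi and Mei analyzed a logistic utility and asked about nonparametric models and the role of main effects. We determine the minimax regret of the nonparametric problem in large markets, up to a logarithmic factor. Each side has $d\ge2$ covariates. The interaction is an unknown $\beta$-smooth function, $\beta\ge2$, satisfying the twist condition of optimal transport, and every individual may carry an arbitrary unobserved additive effect. The per-pair regret over $T$ rounds is then of order $1+T(mT)^{-\gamma}$, where $1/\gamma=2+d/(2\beta-2)$. Without the twist condition, $1/\gamma$ is at least $2+2d/\beta$. No margin condition, concavity or regularity of the optimal matching is assumed. Our algorithm shuffles partners within blocks, and we show that one such experiment compares all near-optimal assignments with logarithmic variance.**

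## I. Introduction

A mentoring program receives a new cohort of mentors and mentees each year, pairs them, and later surveys some of the pairs. If the utility of every pair were known, the Hungarian algorithm (Kuhn, 1955) would give the best pairing. Shi and Mei (2022) studied the case where it must be learned. For a logistic model with $d$ coefficients, they combined the Hungarian algorithm with upper confidence bounds and obtained regret $\widetilde O(d\sqrt T)$.

Their conclusions raise two difficulties. The true utility may follow no parametric model. Moreover, the assignment depends only on the interaction between the two sides, which may explain little of the variation in the feedback. Both difficulties look costly, since a pair has $2d$ covariates and each individual is seen only once.

We show that the cost is much smaller than that of a $2d$-dimensional problem. Our structural assumption is the twist condition, which says that different tasks value a marginal change in an agent's traits differently. With $N=mT$ surveys and a large market, the minimax regret is, within a factor $\log N$,

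$$1+TN^{-\gamma},\qquad \gamma=\frac{2(\beta-1)}{4(\beta-1)+d}. \tag{1}$$

Two facts produce this rate. First, near-optimal assignments can be compared as if each agent had only logarithmically many options. Second, only $\widetilde O(\varepsilon^{-d/(\beta-1)})$ bits are needed to describe a score whose Hungarian assignment loses $\varepsilon^2$ per pair.

Three lines of work are closely related. The first concerns combinatorial semi-bandits with linear utilities (Takemura et al., 2021), low-rank utilities (Tang et al., 2026), or general policy classes (Krishnamurthy et al., 2016). In the last case the bounds grow polynomially with the number of candidate pairs.

The second concerns optimal transport with an unknown cost, where Fahli and Galichon (2026) list allocation while learning as an open direction. Croissant (2026) gives upper bounds when one noisy total cost is observed per round. Hazard and Kitagawa (2025) bound the offline regret by an estimation error over the whole product space.

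The third concerns nonparametric contextual bandits, where better rates follow when few actions are nearly optimal (Slivkins, 2014). In particular, Chen and Gallego (2021) obtain the exponent in (1) with $\beta=2$ for pricing, under an assumed local concavity. In our problem the near-optimal pairs are determined by unknown dual prices, and the optimal map can be discontinuous (Loeper, 2009). To our knowledge, the rate (1) is new for assignment problems at every $\beta\ge2$.

Section II gives the model, Section III the algorithm, and Section IV the results. Section V concludes, and the Appendix contains the proofs.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $|\cdot|$ for the Euclidean norm. The distance $W_\infty$ between two distributions is the least $h$ for which some coupling moves no point farther than $h$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $\beta$ and the bound $B$ of Section IV.

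## II. Problem Formulation and Background

Fix $d\ge2$, $n\ge2$ and $1\le m\le n$. Each round $t\in[T]$ proceeds as follows.

(i) The player sees agents $x_1^t,\dots,x_n^t\sim P_X$ and tasks $z_1^t,\dots,z_n^t\sim P_Z$, drawn independently from unknown distributions on $[0,1]^d$.

(ii) The player chooses a permutation $\delta_t$ of $[n]$, possibly at random.

(iii) A uniformly random set of $m$ matched pairs is surveyed. Each surveyed pair $(i,j)$ returns an independent Bernoulli outcome with mean

$$u_{i,j}^t=a_i^t+b_j^t+f(x_i^t,z_j^t)\in[0,1].$$

The interaction $f$ is unknown. The individual effects $a_i^t,b_j^t\in[-1,1]$ are unobserved. They may depend arbitrarily on the past and on the current covariates, but not on the player's randomization in round $t$.

We use the regret of Shi and Mei (2022),

$$R_T=\sum_{t=1}^T\frac1n\Big\{\max_\delta\sum_{i}u^t_{i,\delta(i)}-\sum_{i}u^t_{i,\delta_t(i)}\Big\}.$$

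Each round contributes at most one. The individual effects cancel in $R_T$, although they are present in the feedback.

### A. Optimal assignment with known utilities

We call the first cohort the *reference market* and write $x_i=x_i^1$ and $z_j=z_j^1$. A *plan* is a probability distribution on $[n]^2$ with uniform marginals, also viewed as a measure on the points $(x_i,z_j)$. A permutation $\sigma$ defines the plan $\pi_\sigma$ with mass $1/n$ at each $(i,\sigma(i))$.

Let $\sigma^*$ be optimal in the reference market. Linear programming duality gives numbers with $\varphi_i+\psi_j\ge f(x_i,z_j)$, with equality when $j=\sigma^*(i)$. Extend them to $[0,1]^d$ by

$$\varphi(x)=\max_j\{f(x,z_j)-\psi_j\},\qquad \psi(z)=\max_x\{f(x,z)-\varphi(x)\}.$$

Then $\varphi(x_i)=\varphi_i$ and $\psi(z_j)=\psi_j$. The *gap*

$$\Delta(x,z)=\varphi(x)+\psi(z)-f(x,z)$$

is nonnegative, and its minimum in either variable is zero. The per-pair loss of a plan relative to $\sigma^*$ is

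$$\mathcal L(\pi)=\int\Delta\,d\pi .$$

We abbreviate $\mathcal L(\pi_\sigma)$ to $\mathcal L(\sigma)$. These objects are used only in the analysis.

## III. Our Proposed Method

The algorithm starts from a finite dictionary $\mathcal V$ of score functions on $[0,1]^{2d}$. For each $v\in\mathcal V$, the Hungarian algorithm gives an optimal assignment $\sigma_v$ of the reference market. These candidates are then eliminated in stages, in the manner of Dudík et al. (2011). The stage with scale $r$ aims to reduce the largest surviving loss from $r^2$ to $r^2/4$.

The algorithm uses two constants, $\eta\le1/4$ and $K\ge2$.

### A. Comparing assignments by block shuffling

Let $\Sigma$ be the set of surviving permutations. Let $\mathcal Q$ be a partition of $[0,1]^{2d}$ into dyadic cubes $Q$ with sides $\ell_Q$. Define

$$\xi^\sigma_{Q,i}=\mathbf 1\{(x_i,z_{\sigma(i)})\in Q\},\qquad \zeta^\sigma_{Q,j}=\mathbf 1\{(x_{\sigma^{-1}(j)},z_j)\in Q\},$$

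and let $\mu_Q^\sigma=\sum_i\xi^\sigma_{Q,i}=\sum_j\zeta^\sigma_{Q,j}$. We choose $\mathcal Q$ to

$$\text{minimize }\ \max_{\sigma\in\Sigma}\frac1n\sum_Q\ell_Q^2\,\mu_Q^\sigma\quad\text{subject to}\quad \min_Q\ell_Q\ge\eta r,\quad \sum_Q\ell_Q^d\le K\log\frac2r. \tag{2}$$

The trivial partition is always feasible.

For a distribution $q$ on $\Sigma$, a bar denotes the average over $\sigma\sim q$. We choose $q$ to maximize

$$\sum_{Q,i}\log\bar\xi_{Q,i}+\sum_{Q,j}\log\bar\zeta_{Q,j}, \tag{3}$$

omitting the terms whose indicator vanishes for every $\sigma\in\Sigma$. For $(x_i,z_j)\in Q$ with $\bar\xi_{Q,i}\bar\zeta_{Q,j}>0$, put

$$p(i,j)=\frac{\bar\xi_{Q,i}\,\bar\zeta_{Q,j}}{n\,\bar\mu_Q},\qquad 
\omega_\sigma(i,j)=\frac{\xi^\sigma_{Q,i}}{\bar\xi_{Q,i}}+\frac{\zeta^\sigma_{Q,j}}{\bar\zeta_{Q,j}}-\frac{\mu^\sigma_Q}{\bar\mu_Q}. \tag{4}$$

Both are zero elsewhere. Thus $p$ is a plan, obtained by mixing the survivors and then making partners independent within each cube.

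Criterion (3) is a design criterion in the style of Kiefer and Wolfowitz (1960). Blockwise product plans appear in Carlier et al. (2017). The weights are a blockwise form of the pseudoinverse estimator of Swaminathan et al. (2017).

### B. Assignment in a new round

To *play* a plan $p$, draw $(I_k,J_k)$, $k\in[n]$, independently from $p$. Label the new agents $X_1,\dots,X_n$ so as to minimize $\max_k|X_k-x_{I_k}|$, breaking ties without looking at the $J_k$. Label the new tasks $Z_1,\dots,Z_n$ symmetrically. Then assign $X_k$ to $Z_k$.

Given a truncation level $M$, we compare $\sigma$ with $\sigma'$ by setting

$$\omega=\omega_\sigma-\omega_{\sigma'},\qquad \widehat\omega=\omega\,\mathbf 1\{|\omega|\le M\}.$$

The estimate $\widehat D(\sigma,\sigma')$ is the average of $\widehat\omega(I_k,J_k)U_k$ over the pairs surveyed during the stage, where $U_k$ is the outcome of $(X_k,Z_k)$.

**Algorithm 1** Block-shuffle elimination for sequential assignment

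*Input:* a dictionary $\mathcal V$ and an accuracy $\varepsilon\le1/4$.

1. Assign arbitrarily in round 1. Set $\Sigma=\{\sigma_v:v\in\mathcal V\}$, $\Lambda=\log(|\Sigma|^2/\varepsilon^3)$ and $r=1$.
2. While $r\ge4\varepsilon$:
   - Compute $p$ and the weights from (2)–(4).
   - Set $V=4\max_{\sigma\in\Sigma}\int\omega_\sigma^2\,dp$ and $M=V/(\eta r^2)$.
   - Play $p$ for $t_r=\lceil M\Lambda/(m\eta r^2)\rceil$ rounds.
   - Delete every $\sigma'$ with $\max_{\sigma\in\Sigma}\widehat D(\sigma,\sigma')>r^2/16$, unless this would empty $\Sigma$.
   - Replace $r$ by $r/2$.
3. Play $\pi_\sigma$ for any surviving $\sigma$ in the remaining rounds.

The algorithm stops whenever round $T$ is completed.

## IV. Theoretical Results

Fix $\beta\ge2$ and $B\ge1$.

**Assumption 1.** The densities of $P_X$ and $P_Z$ lie between $1/B$ and $B$.

**Assumption 2.** With $k=\lceil\beta\rceil-1$, the derivatives of $f$ of order at most $k$ are bounded by $B$. Those of order $k$ are $(\beta-k)$-Hölder with constant $B$.

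**Assumption 3 (twist).** For all $x,x',z,z'$,

$$|\nabla_xf(x,z)-\nabla_xf(x,z')|\ge\frac{|z-z'|}{B},\qquad |\nabla_zf(x,z)-\nabla_zf(x',z)|\ge\frac{|x-x'|}{B}.$$

We use the following consequence of Theorem 1.1 of García Trillos and Slepčev (2015). Under Assumption 1 there is $C_0=C_0(d,B)\ge2$ such that, with probability at least $1-Cn^{-5}$, the empirical distribution of $n$ independent draws is within $W_\infty$-distance

$$h=C_0\,n^{-1/d}\log n \tag{5}$$

of the population distribution. We call the reference market *typical* if this holds on both sides.

The first theorem bounds the estimation error in one stage, together with the cost of the experiment.

**Theorem 1.** There are $\eta$ and $K$, depending only on $d,\beta,B$, with the following property. Let Assumptions 1–3 hold and let the reference market be typical. Consider a stage with $h\le\eta r$ in which $\mathcal L(\sigma)\le r^2$ for all $\sigma\in\Sigma$. Conditionally on the history before the stage:

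(i) $V\le C\log(2/r)$.

(ii) Each round of the stage has expected regret at most $Cr^2$.

(iii) With probability at least $1-C|\Sigma|^2e^{-\Lambda}-Ct_rn^{-5}$,

$$\big|\widehat D(\sigma,\sigma')-\{\mathcal L(\sigma')-\mathcal L(\sigma)\}\big|\le r^2/16\quad\text{for all }\sigma,\sigma'\in\Sigma.$$

We fix these values of $\eta$ and $K$. The second theorem bounds the total regret. Recall that $N=mT$ and that $\gamma$ is given by (1).

**Theorem 2.** Let Assumptions 1–3 hold, and let $h/\eta\le\varepsilon\le1/4$.

(i) For every finite dictionary $\mathcal V$, Algorithm 1 satisfies

$$\mathbb ER_T\le C\Big\{1+T\varepsilon^2+\frac{\log(|\mathcal V|/\varepsilon)\log(1/\varepsilon)}{m\varepsilon^2}\Big\}+T\,P\Big(\min_{v\in\mathcal V}\mathcal L(\sigma_v)>\varepsilon^2\Big).$$

(ii) There is a dictionary $\mathcal V_\varepsilon$, depending only on $d,\beta,B,\varepsilon$, with

$$\log|\mathcal V_\varepsilon|\le C\varepsilon^{-d/(\beta-1)}\log(1/\varepsilon),$$

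such that $\min_{v\in\mathcal V_\varepsilon}\mathcal L(\sigma_v)\le\varepsilon^2$ in every typical reference market.

Consequently, for all $n,m,T$, there is an algorithm with

$$\mathbb ER_T\le C\Big\{1+T\Big(\frac{\log^2(eN)}{N}\Big)^{\gamma}+Th^2\Big\} \tag{6}$$

on every instance satisfying Assumptions 1–3.

The last theorem shows that the exponent is optimal and that it depends on the twist condition.

**Theorem 3.** Let $B$ be sufficiently large in terms of $d$ and $\beta$. There is $c>0$ such that the following holds for every algorithm whenever

$$h^2\le cN^{-\gamma}. \tag{7}$$

(i) Some instance satisfying Assumptions 1–3 has $\mathbb ER_T\ge c(1+TN^{-\gamma})$.

(ii) Some instance satisfying Assumptions 1 and 2 has $\mathbb ER_T\ge cTN^{-\beta/(2\beta+2d)}$.

In both parts the covariates are uniform and the individual effects are zero.

**Remark 1.** Since $\gamma<1/2$, the bound (6) and Theorem 3(i) agree within a factor $C\log(eN)$ under the large-market condition (7). Unknown covariate distributions and arbitrary individual effects therefore do not change the exponent. The use of randomization to cancel arbitrary additive terms has a precedent in Krishnamurthy et al. (2018).

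**Remark 2.** At $\beta=2$, the exponent is that of estimating a twice differentiable function of $d$ variables, although $f$ has $2d$. For $\beta>2$ it is strictly better than the $d$-variable exponent $\beta/(2\beta+d)$. With full feedback ($m=n$) and $\beta=2$, the minimax regret is $1+T^{(d+2)/(d+4)}n^{-2/(d+4)}$ for $T\le n^{4/d}$, ignoring logarithms.

**Remark 3.** Consider the utility of Shi and Mei (2022), $f=G(\tau)$, where $G$ is the logistic function and $\tau=\sum_k\theta_kx_kz_k\in[-1,1]$. It is twisted whenever all $\theta_k\ne0$. Indeed, $x^\top\nabla_xf=\tau G'(\tau)$ has derivative at least $1/10$ in $\tau$. For fixed $x$, the gradient $\nabla_xf$ therefore determines $\tau$, and then $z$, in a Lipschitz manner. The other half of Assumption 3 is symmetric.

Theorem 2(i) also applies to any bounded Lipschitz family with $D$ parameters, such as a fixed neural network architecture, that contains a twisted $f$. Taking a parameter net as the dictionary gives regret $\widetilde O(1+\sqrt{DT/m}+Th^2)$.

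## V. Conclusions

We have found the minimax regret, up to a logarithmic factor, of sequential assignment with a smooth twisted interaction and arbitrary individual effects in large markets.

The result has three limitations. First, it is statistical: Algorithm 1 enumerates an exponentially large dictionary, and we do not give a polynomial-time implementation. Second, when (7) fails, the sampling fluctuations of each cohort exceed the target accuracy, and we do not claim that (6) is sharp. Third, the tuning uses $\beta$, $B$ and $T$, and the dependence of the constants on $d$ has not been optimized.

## Appendix: Proofs of Theorems

Sections A–C prove Theorems 1–3. Section D proves the two geometric lemmas stated at the start of Section A.

By Assumption 2, $\nabla f$ is $L$-Lipschitz for some $L\le C$. In particular,

$$|f(x,z)+f(x',z')-f(x,z')-f(x',z)|\le L|x-x'||z-z'|. \tag{8}$$

### A. Proof of Theorem 1

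Both lemmas assume Assumptions 1–3 and a typical reference market.

**Lemma 1.** For $\alpha,\rho\in(0,1]$ there is a dyadic partition of $[0,1]^{2d}$ such that, for every cube $Q$,

$$\ell_Q\ge\sqrt\alpha\,\rho/2\qquad\text{and}\qquad \ell_Q^2\le\alpha(\Delta+\rho^2)\ \text{ on }Q.$$

It has at most $C_\alpha\rho^{-d}$ cubes, and $\sum_Q\ell_Q^d\le C_\alpha\log(2/\rho)$.

**Lemma 2.** For $\rho\in[h,1]$ there are numbers $\Omega_i\ge0$ with $\frac1n\sum_i\Omega_i\le C\rho^2$ such that, for all $z,x'\in[0,1]^d$ with $|x'-x_i|\le3\rho$,

$$\rho\,|z-z_{\sigma^*(i)}|+\Delta(x',z)\le C\{\Delta(x_i,z)+\Omega_i\}. \tag{9}$$

The symmetric statement holds for tasks, with numbers $\Omega_j'$. In particular, every permutation $\sigma$ satisfies

$$\frac1n\sum_i|z_{\sigma(i)}-z_{\sigma^*(i)}|\le C\{\rho+\mathcal L(\sigma)/\rho\}. \tag{10}$$

*Proof of Theorem 1.* Until $\eta$ is fixed at the end, the constants $C$ do not depend on $\eta$ or $K$.

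*Step 1: the design.* Take $K=\max(2,C_\eta)$. The partition of Lemma 1 with $\alpha=\eta$ and $\rho=r$ is feasible in (2), because $\sqrt\eta/2\ge\eta$. Its objective is at most $2\eta r^2$. Hence the chosen partition satisfies

$$\frac1n\sum_Q\ell_Q^2\,\mu^\sigma_Q\le2\eta r^2\qquad(\sigma\in\Sigma). \tag{11}$$

Every average appearing in (3) is positive at the maximizer. The derivative of (3) in the direction of the point mass at $\sigma$ is nonpositive, so

$$\sum_{Q,i}\frac{\xi^\sigma_{Q,i}}{\bar\xi_{Q,i}}+\sum_{Q,j}\frac{\zeta^\sigma_{Q,j}}{\bar\zeta_{Q,j}}\le\text{the number of terms in (3)}\le Cn\sum_Q\ell_Q^d. \tag{12}$$

For the last inequality, a cube of side $\ell\ge h$ in $[0,1]^d$ contains at most $nB(\ell+2h)^d\le Cn\ell^d$ reference agents, and likewise for tasks.

Under $p$ conditioned on $Q$, the first two terms of $\omega_\sigma$ in (4) are independent, and each has mean $\mu_Q^\sigma/\bar\mu_Q$. The conditional second moment of $\omega_\sigma$ is therefore at most the sum of their second moments. Since $\xi^\sigma$ and $\zeta^\sigma$ are indicators, $\int\omega_\sigma^2dp$ is at most $1/n$ times the left side of (12). Thus $V\le CK\log(2/r)$, which gives (i).

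Let $\nu_\sigma=\omega_\sigma p$. Summing (4) shows that *within each cube, $\nu_\sigma$ and $\pi_\sigma$ have the same row sums and the same column sums*. It also gives $|\nu_\sigma|(Q)\le3\mu^\sigma_Q/n$.

By (8), on $Q$ the function $f$ is within $C\ell_Q^2$ of a function of $x$ plus a function of $z$. Hence (11) yields

$$\Big|\int f\,d(\nu_\sigma-\pi_\sigma)\Big|\le C\eta r^2. \tag{13}$$

Finally, $p$ is the $q$-average of the $\nu_\sigma$. So $\mathcal L(p)\le2r^2$ when $\eta$ is small.

*Step 2: the cost of a round.* Call a round *good* if $|X_k-x_{I_k}|\le3h$ and $|Z_k-z_{J_k}|\le3h$ for all $k$.

The points $x_{I_k}$ are independent draws from the reference empirical distribution. By typicality, they can be coupled within distance $h$ to independent draws from $P_X$. Apply (5) to those draws and to the new agents. Between two $n$-point empirical distributions, $W_\infty$ is attained by a permutation, by Birkhoff's theorem. The same argument applies to tasks. A round is therefore good with conditional probability at least $1-Cn^{-5}$.

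Since $\Delta\ge0$ everywhere, no assignment of the new cohort has total interaction above $\sum_k\varphi(X_k)+\sum_k\psi(Z_k)$. The regret of the round is thus at most $\frac1n\sum_k\Delta(X_k,Z_k)$. In a good round, (8) and Lemma 2 with $\rho=r$ give

$$\begin{aligned}\Delta(X_k,Z_k)&\le\Delta(X_k,z_{J_k})+\Delta(x_{I_k},Z_k)+9Lh^2\\&\le C\{\Delta(x_{I_k},z_{J_k})+\Omega_{I_k}+\Omega'_{J_k}+h^2\}.\end{aligned}$$

The last expression has mean at most $Cr^2$. As $n^{-5}\le r^2$, this proves (ii). The argument applies to any plan with loss at most $2r^2$.

*Step 3: estimation.* We use an elementary martingale bound. Let $Y_k$ be adapted, with $|Y_k|\le M'$, and let $\mathbb E_k$ denote expectation given the preceding information. The inequality $e^y\le1+y+y^2$ on $[-1,1]$ and Markov's inequality give, with probability at least $1-e^{-\Lambda}$,

$$\sum_kY_k\le\sum_k\big(\mathbb E_kY_k+\mathbb E_kY_k^2/M'\big)+M'\Lambda. \tag{14}$$

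If $Y_k\ge0$, the right side is at most $2\sum_k\mathbb E_kY_k+M'\Lambda$. We apply (14) a bounded number of times, with either sign and with $M'=CM$.

Fix $\sigma,\sigma'$. From now on $k$ runs over the $N_r=mt_r$ pairs surveyed in the stage, and $\widehat\omega_k=\widehat\omega(I_k,J_k)$. The survey labels are independent of the draws, so these $(I_k,J_k)$ are independent with law $p$. We have

$$\int\omega^2dp\le V,\qquad\int|\omega|\,dp\le6,\qquad \frac VM=\eta r^2,\qquad\frac{M\Lambda}{N_r}\le\eta r^2.$$

Also $|\omega-\widehat\omega|\le\omega^2/M$.

Let $a_k$ and $b_k$ be the individual effects of $X_k$ and $Z_k$. Decompose

$$U_k=f(x_{I_k},z_{J_k})+A_k(z_{J_k})+A'_k(x_{I_k})+e_k+e_k',$$

where

$$A_k(z)=a_k+f(X_k,z)-f(x_{I_k},z),\qquad A'_k(x)=b_k+f(x,Z_k)-f(x,z_{J_k}).$$

Here $e_k$ is the cross difference bounded by (8), and $e_k'$ is the centered Bernoulli noise. We bound the contribution of each term to $\widehat D$ on the event that all rounds of the stage are good. Inequality (14) is always applied without conditioning on that event.

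*The main term.* The variables $\widehat\omega_kf(x_{I_k},z_{J_k})$ are independent. By (13) and the truncation bound, their mean is within $C\eta r^2$ of $\mathcal L(\sigma')-\mathcal L(\sigma)$. By (14), so is their average.

*The term $e_k$.* In good rounds $|e_k|\le9Lh^2$. By (14), the average of $|\widehat\omega_k|$ is at most $C$. The contribution is therefore at most $Ch^2\le C\eta r^2$ in absolute value.

*The noise.* Reveal all draws of a round before its outcomes. Then (14) gives

$$\Big|\sum_k\widehat\omega_ke_k'\Big|\le C\sum_k\widehat\omega_k^2/M+CM\Lambda.$$

The variables $\widehat\omega_k^2/M$ are independent, lie in $[0,M]$, and have mean at most $\eta r^2$. A second application of (14) bounds the contribution by $C\eta r^2$.

*The term $A_k$.* In each round, first reveal the covariates, the individual effects, the survey labels and all $n$ agent indices. This determines the functions $A_k$. The $J_k$ remain independent with laws $p(\cdot\mid I_k)$, and we reveal them one at a time.

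Always $|A_k|\le C$. In a good round, $A_k$ is $3Lh$-Lipschitz by (8). Define

$$\kappa(i)=n\sup_{A\ 1\text{-Lipschitz}}\Big|\sum_j(\nu_\sigma-\nu_{\sigma'})(i,j)A(z_j)\Big|.$$

This is finite because the row sums of $\nu_\sigma-\nu_{\sigma'}$ vanish. Replace $\nu_\sigma$ by $\pi_\sigma$ and $\nu_{\sigma'}$ by $\pi_{\sigma'}$, one cube at a time. Equality of the row sums within each cube gives

$$\frac1n\sum_i\kappa(i)\le\frac Cn\sum_Q\ell_Q(\mu^\sigma_Q+\mu_Q^{\sigma'})+\frac1n\sum_i|z_{\sigma(i)}-z_{\sigma'(i)}|\le Cr.$$

The last step uses (11) with Cauchy–Schwarz, and (10) with $\rho=r$.

For $Y_k=\pm\widehat\omega_kA_k(z_{J_k})$, the $k$th summand on the right of (14) is, in a good round, at most

$$C\min\Big\{M,\ h\kappa(I_k)+\frac{\mathbb E_p[\omega^2\mid I_k]}{M}\Big\}.$$

These upper bounds are independent, lie in $[0,CM]$, and have mean at most $C(hr+V/M)\le C\eta r^2$. Applying (14) to them bounds the contribution of $A_k$ by $C\eta r^2$. The term $A'_k$ is symmetric.

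The total error is at most $C\eta r^2$. Fix $\eta$ so that this is at most $r^2/16$. A union bound over $\sigma,\sigma'$ and over the rounds proves (iii). □

### B. Proof of Theorem 2

*Proof of (i).* Suppose that the reference market is typical and that the best initial candidate $\sigma^\circ$ has loss at most $\varepsilon^2$. At $r=1$, all losses are at most $r^2$.

Suppose this bound holds at the start of a stage, $\sigma^\circ$ is still present, and the event in Theorem 1(iii) occurs. Then $\sigma^\circ$ survives, and every survivor has loss at most

$$\varepsilon^2+r^2/8\le r^2/4.$$

So the hypothesis of Theorem 1 passes to the next stage.

There are at most $1/\varepsilon$ stages, and $|\Sigma|^2e^{-\Lambda}\le\varepsilon^3$ in each. Since $|\Sigma|\le n!$ and $\varepsilon^2\ge1/n$, the stages contain at most $C\Lambda\varepsilon^{-4}\log(1/\varepsilon)\le Cn^4$ rounds in total. Thus an atypical reference market or a failed stage has probability at most $C(\varepsilon^2+1/n)\le C\varepsilon^2$. These events contribute at most $CT\varepsilon^2$ to the expected regret.

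If no earlier stage has failed, stage $r$ contributes at most

$$Ct_rr^2\le Cr^2+\frac{C\Lambda\log(2/r)}{mr^2}.$$

Summing over dyadic $r\ge4\varepsilon$ gives $C+C\Lambda\log(1/\varepsilon)/(m\varepsilon^2)$. By Step 2 above, each later round costs at most $C\varepsilon^2$. Round 1 costs at most one. Adding these terms proves (i).

*Proof of (ii).* Put $\lambda=(c_0\varepsilon)^{1/(\beta-1)}$. The constants $c_0\le1$ and $\alpha\le1/2$ will be chosen small.

Consider all dyadic partitions with at most $C_\alpha\lambda^{-d}$ cubes and all sides at least $\sqrt\alpha\lambda/2$. For such a partition and a function satisfying Assumption 2, define their *signature* to consist of:

- the partition;
- the derivatives of order less than $\beta$ at each cube center, rounded down to multiples of $(\sqrt\alpha\lambda/2)^\beta$.

A signature takes $C\lambda^{-d}\log(2/\lambda)$ bits. Let $\mathcal V_\varepsilon$ contain one function for each signature that occurs. This dictionary has the stated size.

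Given $f$ and a typical reference market, take the partition of Lemma 1 with $\rho=\lambda$. Let $v\in\mathcal V_\varepsilon$ have the same signature as $f$ on this partition, and put $g=v-f$. At the center of $Q$, all derivatives of $g$ of order less than $\beta$ are bounded by $\ell_Q^\beta$. By Taylor's theorem, within any distance $R\ge\ell_Q$ of that center,

$$|g|\le CR^\beta,\qquad|\nabla g|\le CR^{\beta-1}, \tag{15}$$

where $C$ does not depend on $\alpha$ or $c_0$.

At a point with $\Delta\le\lambda^2$, the containing cube has $\ell_Q\le\lambda$. At any other point, $\ell_Q^\beta\le\ell_Q^2\le2\alpha\Delta$. For small $\alpha$, it follows that

$$|g|\le C\lambda^\beta+\Delta/4\quad\text{everywhere}. \tag{16}$$

We claim that, for all $i$ and $z$,

$$g(x_i,z)-g(x_i,z_{\sigma^*(i)})\le C\lambda^{\beta-1}|z-z_{\sigma^*(i)}|+\Delta(x_i,z)/4.$$

Recall that $\Delta(x_i,z_{\sigma^*(i)})=0$. If $|z-z_{\sigma^*(i)}|\ge\lambda$, the claim follows from (16). Otherwise it follows from the gradient bound in (15), applied around the cube containing $(x_i,z_{\sigma^*(i)})$.

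Optimality of $\sigma_v$ for $v$, the claim, and (10) with $\rho=\varepsilon$ now give

$$\mathcal L(\sigma_v)\le\int g\,d(\pi_{\sigma_v}-\pi_{\sigma^*})\le Cc_0\{\varepsilon^2+\mathcal L(\sigma_v)\}+\mathcal L(\sigma_v)/4.$$

Choosing $Cc_0\le1/4$ yields $\mathcal L(\sigma_v)\le\varepsilon^2$.

*Proof of (6).* Take

$$\varepsilon^2=\max\Big\{\Big(\frac{\log^2(eN)}{N}\Big)^\gamma,\ \frac{h^2}{\eta^2}\Big\}.$$

If $\varepsilon>1/4$, then (6) follows from $R_T\le T$. Otherwise use $\mathcal V_\varepsilon$ in (i). The probability term is at most $CTn^{-5}\le CT\varepsilon^2$. Since $2/\gamma=4+d/(\beta-1)$, the dictionary term is at most

$$CT\varepsilon^2\cdot\frac{\log^2(1/\varepsilon)}{N\varepsilon^{2/\gamma}}\le CT\varepsilon^2.\qquad\square$$

### C. Proof of Theorem 3

The construction for (i) makes informative pairs costly, as in lower bounds for pricing (Broder and Rusmevichientong, 2012). We perturb along divergence-free fields, because gradient fields leave the optimal map unchanged; see Peyré et al. (2026).

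*Proof of (i).* Let $1/\lambda=\lceil N^{1/(4(\beta-1)+d)}\rceil$ and $\varepsilon=c_1\lambda^{\beta-1}$, with $c_1\le1$ small. Divide $[0,1]^d$ into cells $S_k=y_k+[0,\lambda)^d$.

Fix a smooth divergence-free field $F$, compactly supported in $(0,1)^d$, with $\int|F|^2=1$. Such a field exists because $d\ge2$. Fix also a smooth compactly supported $\chi:\mathbb R^d\to[0,1]$ equal to one on the unit ball. For independent uniform signs $\theta_k$, put $F_\theta(x)=\sum_k\theta_kF((x-y_k)/\lambda)$ and

$$f_\theta(x,z)=\frac12-\frac{|z-x|^2}{8d}+\varepsilon\,F_\theta(x)^\top(z-x)\,\chi\Big(\frac{z-x}\lambda\Big).$$

The last term is a sum of disjointly supported smooth bumps of width of order $\lambda$ and height of order $c_1\lambda^\beta$. Its Hölder norm and its second derivatives are at most $Cc_1$. For small $c_1$ and large $B$, Assumptions 2 and 3 hold and $f_\theta\in[1/4,3/4]$.

Call the average utility of an assignment, minus $1/2$, its *gain*.

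*The oracle's gain.* Let $\Phi$ be the flow of $F_\theta$ at time $\tau=c_2\varepsilon$. It preserves the uniform distribution, and

$$\Phi(x)-x=\tau F_\theta(x)+O(\tau^2/\lambda).$$

By (5), except with probability $Cn^{-5}$, the points $\Phi(x_i^t)$ can be matched to the tasks within distance $2h$. The resulting pairs satisfy $z-x=\tau F_\theta(x)+O(\tau^2/\lambda+h)$.

Note that $\tau/\lambda\le c_2$, and that (7) makes $h/\tau$ as small as we wish. For small $c_2$, the cutoff equals one on these pairs. The oracle's expected gain in each round is therefore at least

$$\varepsilon\tau\Big(1-\frac{C\tau}\lambda-\frac{Ch}\tau\Big)-C\tau^2-Cn^{-5}\ge\frac{c_2\varepsilon^2}4. \tag{17}$$

*The player's gain.* Expectations now include the random signs. Let

$$D_t=\mathbb E\,\frac1n\sum_i|z^t_{\delta_t(i)}-x_i^t|^2,$$

and let $\widehat\theta_k^t$ be the posterior mean of $\theta_k$ before round $t$. The new covariates and the assignment carry no further information about $\theta$. Each new agent lies in $S_k$ with probability $\lambda^d$, independently of the past. Young's inequality therefore bounds the expected gain in round $t$ by

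$$-\frac{D_t}{16d}+C\varepsilon^2\lambda^d\sum_k\mathbb E(\widehat\theta^t_k)^2. \tag{18}$$

Let $P_{k,\pm}$ be the law of the whole history given $\theta_k=\pm1$. By Jensen's inequality and the comparison of squared Hellinger distance with Kullback–Leibler divergence,

$$\mathbb E(\widehat\theta_k^t)^2\le\frac12\int\frac{(dP_{k,+}-dP_{k,-})^2}{dP_{k,+}+dP_{k,-}}\le\mathrm{KL}(P_{k,+}\|P_{k,-}).$$

Flipping $\theta_k$ changes the mean of a pair by at most $C\varepsilon|z-x|\mathbf 1\{x\in S_k\}$. By convexity of the divergence in the other signs and the chain rule,

$$\mathrm{KL}(P_{k,+}\|P_{k,-})\le C\varepsilon^2\,\mathbb E\sum_{\text{surveyed }(x,z)}|z-x|^2\,\mathbf 1\{x\in S_k\}.$$

Here removing the conditioning on $\theta_k=1$ costs at most a factor two. Summing over $k$ gives $\sum_k\mathbb E(\widehat\theta_k^t)^2\le C\varepsilon^2m\sum_{t'}D_{t'}$.

By (18), the player's total expected gain is at most

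$$\Big(-\frac1{16d}+C\varepsilon^4\lambda^dN\Big)\sum_tD_t.$$

Since $\varepsilon^4\lambda^dN\le c_1^4$, this is nonpositive for small $c_1$. Together with (17), this gives $\mathbb ER_T\ge cTN^{-\gamma}$ for some $\theta$.

*The constant term.* Consider the two instances $f=1/2\pm|z-x|^2/(8d)$. The player acts identically on them in round 1. The two regrets in that round sum to $1/(8d)$ times the difference between the largest and smallest mean squared distance of an assignment.

The largest has expectation at least $d/6$, the value of a random assignment. By (5), the smallest has expectation at most $Ch^2$. So one of the two instances has $\mathbb ER_T\ge c$. Taking the larger of the two lower bounds proves (i).

*Proof of (ii).* Now let $1/\lambda=C_1\lceil N^{1/(2\beta+2d)}\rceil$ for a large integer $C_1$. Put $H=\lambda^{-d}$ and $\varepsilon=c_1\lambda^\beta$. Since $\gamma/2\ge1/(2\beta+2d)$, condition (7) with small $c$ ensures $n\ge H$.

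Let $\chi_k\in[0,1]$ be rescaled copies of a smooth bump, supported in $S_k$ and equal to one on its central cube of side $\lambda/2$. Draw independent uniform indices $l(k)\in[H]$, and set

$$f(x,z)=\frac12+\varepsilon\sum_k\chi_k(x)\chi_{l(k)}(z).$$

Assumption 2 holds for small $c_1$.

On average, at least $H/2$ distinct indices occur among the $l(k)$. For each, choose one corresponding $k$ and match as many pairs as possible between the two central cubes. Their counts are independent binomials with mean $2^{-d}n/H$, so the smaller has mean at least $cn/H$. The oracle's total expected gain is thus at least $c\varepsilon T$, with $c$ independent of $C_1$.

For the player, let $Y_{k,l}$ be the total number of matches in $S_k\times S_l$, divided by $n$. Under every instance, $\sum_lY_{k,l}$ has mean $T/H$ and second moment at most $2(T/H)^2$.

Fix $k$ and all indices other than $l(k)$. Let $P_l$ correspond to $l(k)=l$, and let $P_0$ correspond to deleting the $k$th bump. The chain rule gives $\mathrm{KL}(P_0\|P_l)\le C\varepsilon^2m\,\mathbb E_0Y_{k,l}$. By Cauchy–Schwarz with the Hellinger distance,

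$$\mathbb E_lY_{k,l}\le\mathbb E_0Y_{k,l}+\frac{CT}H\sqrt{\mathrm{KL}(P_0\|P_l)}.$$

Average over $l$ and sum over $k$. The player's total expected gain is at most

$$\varepsilon T\,\frac{1+C\varepsilon\sqrt N}{H}.$$

For large $C_1$ this is at most half the oracle's gain. Hence $\mathbb ER_T\ge c\varepsilon T$ for some instance, which proves (ii). □

### D. Proofs of Lemmas 1 and 2

Lemma 1 rests on the argument of Minty (1962), used in optimal transport by McCann et al. (2012) and Carlier et al. (2023). Estimates closely related to Lemma 2 appear in Carlier et al. (2023) and, for the quadratic cost, in Ford (2026). We prove the forms needed here.

Put

$$\phi(x)=\varphi(x)+\frac L2|x|^2,\qquad w(x,z)=\nabla_xf(x,z)+Lx.$$

Since $\nabla f$ is $L$-Lipschitz, for all $x,x',z\in[0,1]^d$,

$$0\le\Delta(x',z)\le\Delta(x,z)+\phi(x')-\phi(x)-w(x,z)^\top(x'-x). \tag{19}$$

In particular,

$$\phi(x')\ge\phi(x)-\Delta(x,z)+w(x,z)^\top(x'-x). \tag{20}$$

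As $\min_z\Delta(x,z)=0$, the supremum of the right side over $(x,z)$ equals $\phi(x')$ on the cube. This supremum extends $\phi$ to a convex $C$-Lipschitz function on $\mathbb R^d$, and (20) then holds for all $x'\in\mathbb R^d$.

*Proof of Lemma 1.* We first show that, for $R\le1$, the set $\{\Delta\le R^2\}$ is covered by $CR^{-d}$ sets of diameter at most $CR$.

Take $(x,z)$ and $(x',z')$ in this set, with corresponding vectors $w$ and $w'$. Adding the two instances of (20) gives $(w-w')^\top(x-x')\ge-2R^2$. Therefore

$$|x-x'|^2+|w-w'|^2\le|(x+w)-(x'+w')|^2+4R^2.$$

By the twist condition, $|z-z'|\le C(|w-w'|+|x-x'|)$. So if $x+w$ and $x'+w'$ are within $R$, the two points are within $CR$. The vector $x+w$ ranges over a bounded subset of $\mathbb R^d$. Cutting that subset into $CR^{-d}$ pieces of diameter at most $R$ gives the covering.

Start from $[0,1]^{2d}$ and split a cube whenever $\ell_Q^2>\alpha(\inf_Q\Delta+\rho^2)$. The resulting partition satisfies both bounds on $\ell_Q$.

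A split cube of side $\ell$ meets $\{\Delta\le\ell^2/\alpha\}$. There are at most $C_\alpha\ell^{-d}$ such cubes: this follows from the covering when $\ell^2\le\alpha$, and is trivial otherwise. The partition therefore has at most $C_\alpha\ell^{-d}$ cubes of each side $\ell$. Summing over dyadic $\ell\ge\sqrt\alpha\rho/2$ gives the remaining claims. □

*Proof of Lemma 2.* For $y\in[0,1]^d$, choose $w_y\in\partial\phi(y)$ and define the nonnegative convex function

$$G_y(x)=\phi(x)-\phi(y)-w_y^\top(x-y).$$

Let $\Omega(y)$ be its average over the ball of radius $8\rho$ around $y$. Equivalently, $\Omega(y)$ is the average over $|v|\le8\rho$ of

$$\tfrac12\{\phi(y+v)+\phi(y-v)-2\phi(y)\}.$$

Integrate this expression in $y$ along a segment parallel to $v$. It telescopes to two integrals, each over an interval of length $|v|$, of first differences bounded by $C|v|$. Hence $\int_{[0,1]^d}\Omega(y)\,dy\le C\rho^2$.

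Let $\Omega_i$ be the minimum of $\Omega(y)$ over $y\in[0,1]^d$ with $|y-x_i|\le h$. Typicality gives

$$\frac1n\sum_i\Omega_i\le\int\Omega\,dP_X\le C\rho^2.$$

Fix $i$ and a minimizing $y$. By Jensen's inequality and nonnegativity, $G_y\le2^d\Omega_i$ on the ball of radius $4\rho$ around $y$.

Apply (20) at $x_i$, with a step of length $\rho$ in the direction $w(x_i,z)-w_y$. Since $G_y(x_i)\ge0$, we obtain

$$\rho\,|w(x_i,z)-w_y|\le\Delta(x_i,z)+2^d\Omega_i. \tag{21}$$

Use (21) at both $z$ and $z_{\sigma^*(i)}$. The twist condition then gives

$$\rho\,|z-z_{\sigma^*(i)}|\le B\{\Delta(x_i,z)+2^{d+1}\Omega_i\}.$$

If $|x'-x_i|\le3\rho$, then (19) and (21) give

$$\Delta(x',z)\le\Delta(x_i,z)+G_y(x')+3\rho\,|w(x_i,z)-w_y|\le4\{\Delta(x_i,z)+2^d\Omega_i\}.$$

These two bounds prove (9). The argument for tasks is the same, using $\min_x\Delta(x,z)=0$. Setting $z=z_{\sigma(i)}$ in (9) and averaging over $i$ gives (10). □
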